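# Saturation Helps in Batch Q-Learning: The Sample Complexity of Spectral Filters under Partial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral filters of high qualification, such as cut-off and gradient descent, have been recommended for batch Q-learning because they avoid the saturation of ridge regression. We ask which filter is best when the data cover only an optimal policy, and show that the ranking is reversed. For indicator features, we prove that a filter attains regret $\Delta$ if and only if its residual lies between two explicit curves, up to constants and a logarithmic factor. With horizon $T$ and coverage coefficient $\Gamma$, a filter whose residual decays with order $\nu\in[1/2,\infty]$ therefore needs
$$\widetilde\Theta\Big(\frac{\Gamma}{\Delta^2}\max\big\{(T/\Delta)^{1-1/\nu},\ T^{1/\nu-1}\big\}\Big)$$
trajectories. The only minimax optimal order is $\nu=1$, that of ridge regression. Cut-off and gradient descent converge at the rate $n^{-1/3}$ instead of $n^{-1/2}$, however they are tuned. An adaptive parameter selection rule attains all of these bounds.

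## 1. Introduction

Firms and hospitals often learn sequential decision rules from historical records. Such records are uneven: routine actions appear thousands of times, while others appear a few times or never. A batch reinforcement learning (RL) method must avoid actions that look good by chance without discarding good actions that happen to be uncommon. The usual remedy is to subtract a confidence bonus from each estimated value (Jin et al. 2021, Rashidinejad et al. 2021).

Yi et al. (2025) proposed a transparent method with no bonus, in which each Q-function is a linear model fitted through a spectral filter. Their case for going beyond ridge regression rests on *qualification*. The bias of ridge regression cannot decay faster than linearly in the regularization parameter, a limitation known as saturation. Cut-off and gradient descent have no such limitation. Their guarantee, however, assumes that every action is taken with probability at least $1/\mu$ after every history.

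This raises a question: **what does the qualification of a filter do when that assumption fails?** The bias of the filter is then the learner's only protection against poorly observed actions, so removing it quickly may be harmful. We answer the question for indicator features. An example in Section 5 shows that, for arbitrary features, no filter works at all. Our contributions are as follows.

- **Methodologically,** we treat the residual of a filter as a penalty on uncertain actions. This gives a rule that selects the regularization parameter by certified value and needs no knowledge of the coverage.
- **Theoretically,** we give a necessary and sufficient condition for a filter to attain a given regret (Theorem 1). It determines the sample complexity of each qualification, in accuracy, horizon and coverage together (Theorem 2). The lower bounds hold even if an oracle chooses the parameter.
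- **Practically,** the results explain when ridge regression should be preferred. Replacing it by cut-off or gradient descent multiplies the worst-case data requirement by about $T/\Delta$.

Section 2 presents the problem and related work, and Section 3 describes the method. Section 4 states the results, Section 5 discusses their implications, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem setting and related work

### 2.1. Formulation connection: from spectral Q-learning to count-dependent shrinkage

Consider a $T$-stage Markov decision problem with a fixed initial state $s_1$ and a single terminal state. Each stage has finitely many states, and each state has a finite ordered set of actions. At stage $t$, a state–action pair $z=(s,a)$ generates a reward and a next state $(R,S')$, whose expectation operator is $E_z$. History-dependent problems are included by taking the history as the state. Write $V_{\pi,t}$ for the value of a policy $\pi$, and
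$$\operatorname{Reg}(\pi)=V_1^*(s_1)-V_{\pi,1}(s_1).$$

The data are $n$ trajectories $(S_{i,t},A_{i,t},R_{i,t})_{t\le T}$, with $Z_{i,t}=(S_{i,t},A_{i,t})$. For a state or pair $u$ at a given stage, let $N_u$ be its number of visits and $m_u=E[N_u]$.

Spectral based linear Q-learning computes, backward in $t$,
$$\theta_t=g_\lambda(\widehat\Sigma_t)\,\widehat E_D[X_tY_t],\qquad Y_{i,t}=R_{i,t}+\widehat V_{t+1}(S_{i,t+1}).$$
Here $g_\lambda$ is the filter, $X_t$ is the feature vector, $\widehat E_D$ is the sample mean and $\widehat\Sigma_t=\widehat E_D[X_tX_t^\top]$. We take the feature vector of $z$ to be its indicator vector, so the linear model is exact. Then $\widehat\Sigma_t=\operatorname{diag}(N_z/n)$, and the estimate becomes
$$\widehat Q_t(z)=\big(1-\rho(N_z)\big)\,\overline Y_z,\qquad \rho(N)=\rho_\lambda(N):=1-\frac Nn\,g_\lambda\Big(\frac Nn\Big),\tag{1}$$
where $\overline Y_z$ is the mean response at $z$. We call $\rho$ the *residual*. Unvisited pairs have $\rho(0)=1$ and $\widehat Q_t(z)=0$. Finally, $\widehat V_t(s)=\max_a\widehat Q_t(s,a)$, and the learned policy $\hat\pi$ takes the first maximizing action.

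### 2.2. Intrinsic phenomenon: caution and coverage trade-off

An informal calculation suggests how large the residual should be. An average of $N$ observations fluctuates by $N^{-1/2}$. If the same uncertainty is spread over $H$ stages, each stage fluctuates by $(HN)^{-1/2}$. Repeated maximization collects the favorable fluctuations, which total $\sqrt{H/N}$. This total reaches $\Delta$ at $H=\Delta^2N$, where the fluctuation per stage is $1/(\Delta N)$. The residual should therefore exceed
$$F_\Delta(N)=\min\Big\{\frac1{\sqrt N},\ \frac1{\Delta N}\Big\}.\tag{2}$$

On the other hand, the optimal policy pays the residual at every pair it visits. The residual must thus be large enough to suppress chance and small enough to preserve good actions. Theorem 1 shows that these are the only two requirements.

### 2.3. Related work

**2.3.1. Spectral regularization.** Filters and their qualification were developed for supervised learning by Bauer et al. (2007) and Lo Gerfo et al. (2008). Li et al. (2023) and Lu et al. (2025) proved lower bounds caused by saturation. In that literature, and in its extension to Q-learning by Yi et al. (2025), a higher qualification never worsens the rate.

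**2.3.2. Batch RL under partial coverage.** Lower confidence bounds give guarantees when only one good policy is covered (Jin et al. 2021, Rashidinejad et al. 2021, Yin and Wang 2021). Li et al. (2024) attained the tabular minimax rate up to logarithms, using a variance-dependent bonus and a subsampling step that decouples the stages. These works construct a successful penalty, whereas we characterize all successful monotone shrinkage rules. Liu et al. (2020) set the value of poorly supported pairs to zero, which corresponds to the cut-off filter in (1).

**2.3.3. Implicit pessimism.** Two earlier results are closest to our upper bound. Gabbianelli et al. (2024) showed that adding a constant to known propensities provides enough pessimism in contextual bandits. Lee and Oh (2025) showed that an inverse-count bonus is minimax optimal in online RL. From the latter we borrow the idea of absorbing variances through a quadratic correction in a backward induction. Reward shifting as a source of conservatism was studied by Sun et al. (2022). To our knowledge, neither the necessary conditions nor the dependence on qualification has been obtained before.

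## 3. Methodology

### 3.1. Road-map: the residual as a penalty

Shrinkage toward zero is cautious only if zero is a bad outcome. We normalize total rewards to $[0,1]$ and start the recursion from
$$\widehat V_{T+1}=2.$$
This amounts to adding 2 to the last reward, which changes no policy's regret. All our lower bounds also hold for any starting value $o\in[0,2]$, including the original choice $o=0$.

**Definition 1.** A filter $(g_\lambda)_{0<\lambda\le1}$ has *order* $\nu\in[1/2,\infty]$ if $1-\sigma g_\lambda(\sigma)$ is nonincreasing on $[0,1]$ with values in $[0,1]$, and there are constants $b,c_g,C_g>0$ such that $g_\lambda\le b/\lambda$ and
$$\begin{aligned}c_g(1+\sigma/\lambda)^{-\nu}\le 1-\sigma g_\lambda(\sigma)&\le C_g(1+\sigma/\lambda)^{-\nu}&&\text{if }\nu<\infty,\\ 1-\sigma g_\lambda(\sigma)&\le C_ge^{-\sigma/\lambda}&&\text{if }\nu=\infty.\end{aligned}$$

Such a filter has qualification exactly $\nu$. Iterated Tikhonov regularization, with residual $(1+\sigma/\lambda)^{-\nu}$ for real $\nu$, has order $\nu$, and ridge regression is the case $\nu=1$. Spectral cut-off and gradient descent with $\lceil1/\lambda\rceil$ unit steps have order $\infty$.

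### 3.2. Algorithm design: parameter selection by certified value

Fix $\delta\in(0,1)$, and put $\ell=2\log(60n^2T/\delta)$ and $L=10^4\ell$. Numerical constants are not optimized. Call a residual *$\Delta$-cautious* if
$$\rho(N)\ \ge\ \frac56\min\{1,F_\Delta(N/L)\}-\frac\Delta T\qquad(1\le N\le n).\tag{3}$$
We will show that such a residual overestimates the value of its own greedy policy by at most $4\Delta$. Following the familiar principle of maximizing a lower bound on value (e.g., Xie et al. 2021), we select $\lambda$ as follows.

> **Algorithm 1: Spectral Q-learning with certified parameter selection**
>
> 1. For each $\lambda\in\Lambda=\{2^{-j}:0\le j\le\log_2n\}$, run (1) to obtain $\widehat V_{\lambda,1}$ and $\hat\pi_\lambda$.
> 2. Let $\Delta_\lambda$ be the smallest $\Delta\in[1/n,1/2]$ for which $\rho_\lambda$ is $\Delta$-cautious. Set $\Delta_\lambda=1$ if there is none.
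> 3. Return $\hat\pi_{\hat\lambda}$, where $\hat\lambda$ maximizes $\widehat V_{\lambda,1}(s_1)-4\Delta_\lambda$.

The output is an ordinary spectral Q-learning policy, fitted on all the data.

## 4. Theoretical behavior

We begin with the assumptions.

**Assumption 1.** The trajectories are independent and follow one unknown Markov behavior policy.

**Assumption 2.** Rewards are nonnegative. From any state and under any policy, the remaining rewards sum to at most 1 almost surely.

Rewards with $|R_t|\le M$ satisfy Assumption 2 after the transformation $R_t\mapsto(R_t+M)/(2MT)$.

**Assumption 3.** Some deterministic optimal policy $\pi^*$ satisfies $\sum_{t=1}^TE_{\pi^*}[\,n/m_{Z_t}]\le\Gamma$.

The sum equals $\sum_tE_{\pi^*}[X_t^\top\Sigma_t^{-1}X_t]$, where $\Sigma_t=E[\widehat\Sigma_t]$. With at most $S$ states per stage and single-policy concentrability $C^*$, one may take $\Gamma=TSC^*$. Nothing is assumed about other actions.

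Let $\mathcal M(T,\Gamma)$ be the class of models satisfying Assumptions 1–3. Throughout, $0<\Delta\le1/2$ and residuals take values in $[0,1]$.

**Theorem 1 (characterization of successful filters).**

**(a)** *Let $n\ge L\Gamma/\Delta^2$. Suppose that $\rho$ satisfies (3) and*
$$\rho(N)\le\frac{n\Delta}{\Gamma N}+\frac\Delta T\qquad(1\le N\le n).\tag{4}$$
*Then, on every model in $\mathcal M(T,\Gamma)$, $\operatorname{Reg}(\hat\pi)\le18\Delta$ with probability at least $1-\delta$. The same holds for Algorithm 1 whenever some $\rho_\lambda$, $\lambda\in\Lambda$, satisfies (3) and (4).*

**(b)** *There are absolute constants $c_0,C_0>0$ with the following property. Let $T\ge3$, $\Gamma\ge C_0T$ and $n\ge\Gamma/\Delta^2$. Suppose that a nonincreasing residual violates (4), or violates*
$$\rho(N)\ge c_0F_\Delta(N)-\frac\Delta T,\tag{5}$$
*at some $N\in\{1,\dots,n\}$. Then, on some model in $\mathcal M(T,\Gamma)$ with at most five features per stage, $\operatorname{Reg}(\hat\pi)\ge c_0\Delta$ with probability at least $c_0$.*

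The upper curve is the same in both parts, and the lower curves differ only by constants and the factor $L$. When $n$ is of order $\Gamma/\Delta^2$, (4) and (5) force
$$\rho(N)\asymp\frac1{\Delta N}\qquad\text{for }\ \Delta^{-2}\le N\le \tfrac{c_0}{2}\,T\Delta^{-2}.$$
This is the slow decay responsible for the saturation of ridge regression. In this sense, saturation is necessary for minimax optimality.

To evaluate the conditions for each order, define
$$n_\nu(\Delta)=\frac{\Gamma}{\Delta^2}\max\big\{(T/\Delta)^{1-1/\nu},\ T^{1/\nu-1}\big\}.$$
Put $J=1$ for $\nu<\infty$ and $J=\log(T/\Delta)$ for $\nu=\infty$.

**Theorem 2 (sample complexity of each qualification).** *Fix a filter of order $\nu\in[1/2,\infty]$. There are $c,C>0$, depending only on the filter, such that the following hold.*

**(a)** *If $n\ge CL\,n_\nu(\Delta)$, Algorithm 1 has regret at most $18\Delta$ with probability at least $1-\delta$ on every model in $\mathcal M(T,\Gamma)$.*

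**(b)** *Let $T\ge3$, $\Gamma\ge2C_0T$ and $4\Gamma\le n\le n_\nu(\Delta)/J$. On some model in $\mathcal M(T,\Gamma)$, with probability at least $c_0$,*
$$\operatorname{Reg}(\hat\pi_\lambda)\ge c\Delta\quad\text{simultaneously for all }\lambda\in(0,1].$$

**(c)** *If in addition $\nu\ge1$ and $n\le\Gamma\Delta^{1/\nu-3}/(2J)$, the conclusion of (b) holds simultaneously for all stage-dependent parameters $(\lambda_1,\dots,\lambda_T)$.*

Because the lower bounds are simultaneous, they cover data-driven choices of the parameters. In particular, (c) covers the stagewise rule of Yi et al. (2025). There is no conflict with their theorem, whose overlap and source conditions are not imposed here.

**Remark 1.** The value $n_1(\Delta)=\Gamma/\Delta^2$ is optimal among all algorithms, by the standard two-point argument. Let $\Gamma\ge\max\{4,2T\}$. At the last stage, offer a sure reward $1/2$ and a Bernoulli reward with mean $1/2\pm\Delta/8$, the latter sampled with probability $2/\Gamma$. For $n\le\Gamma/\Delta^2$, the two data laws have Kullback–Leibler divergence at most 1. By Pinsker's inequality, any learner chooses wrongly with probability at least $1/8$ under one of them.

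## 5. Examples and managerial implications

Table 1 specializes Theorem 2, omitting logarithmic factors.

**Table 1.** Worst-case performance under the best tuning

| Filter | $\nu$ | Trajectories needed | Regret for fixed $T,\Gamma$ |
|---|---|---|---|
| Half-iterated Tikhonov | $1/2$ | $\Gamma T/\Delta^2$ | $n^{-1/2}$ |
| Ridge regression | $1$ | $\Gamma/\Delta^2$ | $n^{-1/2}$ |
| Twice-iterated Tikhonov | $2$ | $\Gamma\sqrt T/\Delta^{5/2}$ | $n^{-2/5}$ |
| Cut-off, gradient descent | $\infty$ | $\Gamma T/\Delta^3$ | $n^{-1/3}$ |

Cut-off resembles a common business rule: ignore options with too few records and trust the rest. A low threshold admits lucky options just above it, while a high threshold discards good options just below it. Ridge regression instead discounts every option by the factor $N/(N+n\lambda)$, which is equally easy to explain.

**Some restriction on the features is necessary.** Consider one decision among three actions, with features $(1,2,1)/3$, $(1,0,1)/3$, $(1,1,0)/3$ and rewards $0,0,1$. These rewards are linear in the features, also after adding any constant. Suppose that the data contain only the third action, so the optimal policy is perfectly covered. Every spectral estimate is then a multiple of $(1,1,0)$, and the three scores are proportional to $3,1,2$. The optimal action is never selected, for any filter or sample size.

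## 6. Conclusion and future work

Under partial coverage, the residual of a spectral filter acts as a penalty, and its shape determines the sample complexity. For indicator features, we characterized the successful shapes and found that order one is the only optimal order.

Three questions remain open. The first is whether stage-dependent parameters can improve the horizon factor, since Theorem 2(c) settles only the dependence on $\Delta$ and $\Gamma$. The second is which non-orthogonal features preserve the protective effect of shrinkage. The third is whether the upper bounds extend to mixing sequences of trajectories.

## Appendix A. Theoretical challenges

**Challenge 1: Reusing trajectories across stages.** The estimate $\widehat V_{t+1}$ depends on the transitions used at stage $t$. We condition on the future of every trajectory. This tilts the transition law, and the shrinkage at stage $t+1$ pays for the tilt.

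**Challenge 2: Obtaining the exact horizon dependence.** A filter uses no variance estimates, and bounding each stage separately loses powers of $T$. A concave correction of the value function absorbs the variances of all stages together.

**Challenge 3: Defeating every parameter at once.** Small and large parameters fail for different reasons. We place both mechanisms in one model and use an event that does not depend on the filter.

## Appendix B. Proofs

We first bound the overestimation of the learned policy and the underestimation of the optimal policy. We then construct the hard model and evaluate the conditions for each order.

### B.1. Proofs for the sufficient condition

#### B.1.1. Key lemmas

Let $h_t(s)\le1$ be the essential supremum, over all policies, of the reward remaining from $s$. Backward induction in (1) gives $0\le\widehat V_t\le2+h_t$. Hence all responses lie in $[0,3]$.

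**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent with $|\xi_i|\le1$. Put $\tau=\sum_iE\xi_i^2$ and $m=\sum_iP(\xi_i\ne0)$. For $\ell\ge8$,*
$$P\Big(\sum_i(\xi_i-E\xi_i)>\sqrt{\ell\tau}+\ell\Big)\le me^{-\ell/2}.$$

*Proof.* Put $x=\sqrt{\ell\tau}+\ell$, so that $x^2\ge\ell(\tau+x)$. Bernstein's inequality bounds the probability by $\exp\{-x^2/(2\tau+4x/3)\}\le e^{-\ell/2}$. This suffices if $m\ge1$. If $m<1$, the event requires at least $k=\lceil\ell-1\rceil$ nonzero terms. Its probability is then at most $m^k/k!\le m2^{2-\ell}\le me^{-\ell/2}$. ∎

Let $\mathcal E$ be the event that $|N_u-m_u|\le\sqrt{\ell m_u}+\ell$ for every state and pair $u$. At each stage, the expected counts of the states sum to $n$, and so do those of the pairs. Lemma 1 therefore gives $P(\mathcal E^c)\le4nTe^{-\ell/2}$.

Call $u$ *rare* if $m_u\le L/2$ and *common* otherwise. The terminal state is declared common. On $\mathcal E$,
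$$N_u\le L\ \text{ for rare }u,\qquad |N_u/m_u-1|\le2\sqrt{\ell/m_u}\le\tfrac12\ \text{ for nonterminal common }u.\tag{6}$$

**Lemma 2.** *Let $\mathcal G$ be generated by all states, actions and rewards from stage $t+1$ onward, and put $w(s')=N_{s'}/m_{s'}$. Given $\mathcal G$, the variables $(Z_{i,t},R_{i,t})$ are independent over $i$. For every bounded $\mathcal G$-measurable function $f$ and every $z$ with $m_z>0$,*
$$\sum_iE\big[1\{Z_{i,t}=z\}f(R_{i,t},S_{i,t+1})\mid\mathcal G\big]=m_zE_z[w(S')f(R,S')],$$
*where $E_z$ holds $w$ and $f$ fixed.*

*Proof.* The trajectories are independent. By the Markov property, the conditional law of $(Z_{i,t},R_{i,t})$ depends only on $S_{i,t+1}$. By Bayes' rule, each trajectory with $S_{i,t+1}=s'$ contributes $(m_z/m_{s'})E_z[f(R,s')1\{S'=s'\}]$. There are $N_{s'}$ such trajectories. ∎

Write $\gamma(m)=\min\{1,\sqrt{L/m},L/(\Delta m)\}$, with $\gamma(0)=1$, and $\varepsilon=\Delta/T$. Then (3) reads $\rho(N)\ge\frac56\gamma(N)-\varepsilon$. The function $\gamma$ is nonincreasing and satisfies $\gamma(2m)\ge\gamma(m)/2$.

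**Lemma 3.** *For $m\ge L/2$ and $0\le y\le3$,*
$$\ell\le\frac{m\gamma(m)}{5000},\qquad 2\sqrt{\ell/m}\;y\le\frac{\gamma(m)}{10}+\frac{\Delta y^2}{50}.$$

*Proof.* The first claim follows from $m\gamma(m)\ge L/2$. The second is equivalent to $\sqrt{L/m}\,y\le5\gamma(m)+\Delta y^2$. If $\gamma(m)=L/(\Delta m)$, this follows from the arithmetic–geometric mean inequality. Otherwise $\sqrt{L/m}\le\sqrt2\,\gamma(m)$, and $3\sqrt2<5$. ∎

#### B.1.2. Bounds on the estimated value

**Proposition 1.** *If $\rho$ is $\Delta$-cautious, then on $\mathcal E$, outside an event of probability at most $2nTe^{-\ell/2}$,*
$$\widehat V_1(s_1)\le V_{\hat\pi,1}(s_1)+2+4\Delta.$$

*Proof.* Define
$$u_t=V_{\hat\pi,t}+2\in[2,3],\qquad \Psi(x)=x+\Delta\big(1-(3-x)^2\big),\qquad e_t=3(T-t+1)\varepsilon.$$
Put $\gamma_s=\gamma(m_s)$, except that $\gamma_s=0$ at the terminal state. We prove by backward induction that
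$$\widehat V_t(s)\le\Psi(u_t(s))-\gamma_s/2+e_t.\tag{7}$$
This holds with equality at $t=T+1$, and at $t=1$ it implies the proposition.

Fix a stage-$t$ pair $z$. Write $m=m_z$, $N=N_z$ and $q=E_z[R+u_{t+1}(S')]\in[2,3]$. It suffices to show that
$$\widehat Q_t(z)\le\Psi(q)-\gamma(m)/2+e_t.\tag{8}$$
Indeed, for $z=(s,\hat\pi_t(s))$ we have $q=u_t(s)$ and $\gamma(m)\ge\gamma_s$.

By (3), any pair visited at most $L$ times has estimate at most $1/2+3\varepsilon$. This proves (8) for rare $z$. It also gives $\widehat V_{t+1}(s')\le1/2+e_{t+1}$ for rare $s'$.

Now let $z$ be common. We bound the sum of $Y_{i,t}-\Psi(q)-e_{t+1}$ over visits to $z$, separating the visits by their next state.

*Common next states.* Let $\chi=1\{S'\text{ is common}\}$, and define
$$D=R+u_{t+1}(S')-q,\qquad\beta=\Psi'(q)\in[1,2],\qquad\xi=\big(\beta D-\Delta D^2-\gamma_{S'}/2\big)\chi.$$
Then $|D|\le1$, $E_zD=0$, $|\xi|\le3$ and $\xi^2\le(13D^2+\gamma_{S'})\chi$. Since $\Psi(x)-x$ increases on $[2,3]$,
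$$R+\Psi(u_{t+1}(S'))\le\Psi(q+D)=\Psi(q)+\beta D-\Delta D^2.$$
By the induction hypothesis, each visit with a common next state contributes at most $\xi(R_{i,t},S_{i,t+1})$.

The function $\xi$ is $\mathcal G$-measurable. Apply Lemma 1 to the variables $1\{Z_{i,t}=z\}\xi(R_{i,t},S_{i,t+1})/3$, conditionally on $\mathcal G$. By Lemma 2, the total contribution of these visits is at most
$$mE_z[w\xi]+\sqrt{\ell mE_z[w\xi^2]}+3\ell.\tag{9}$$
After averaging over $\mathcal G$, the failure probability is at most $me^{-\ell/2}$.

By (6) and Lemma 3,
$$(w-1)\xi\le\frac{\gamma_{S'}\chi}{10}+\frac{\Delta\xi^2}{50},\qquad \sqrt{\frac\ell mE_z[w\xi^2]}\le\frac{\gamma(m)}{10}+\frac{\Delta E_z\xi^2}{50}.$$
The first inequality also holds at the terminal state, where $w=1$. The bound on $\xi^2$ gives $\xi+\gamma_{S'}\chi/10+\Delta\xi^2/25\le\beta D\chi$.

Let $p=E_z[1-\chi]$. Since $E_zD=0$ and $D\ge2-q$, we have $E_z[D\chi]\le(q-2)p$. Thus (9) is at most
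$$\beta(q-2)mp+m\gamma(m)/10+3\ell.\tag{10}$$

*Rare next states.* Each such visit contributes at most $3/2-q$, which is negative. By Lemma 1, outside an event of probability at most $me^{-\ell/2}$, the number of these visits is at least
$$mp-\sqrt{\ell mp}-\ell\ge0.9\,mp-3.5\,\ell.$$
Their total contribution is therefore at most
$$-0.9(q-3/2)mp+6\ell.\tag{11}$$

*Combining the two parts.* On $[2,3]$,
$$\beta(q-2)\le(q-2)+(3-q)(q-2)\le q-7/4\le0.9(q-3/2).$$
Hence (10) and (11) sum to at most $m\gamma(m)/10+9\ell\le m\gamma(m)/6\le N\gamma(m)/3$. In other words,
$$\overline Y_z\le y:=\Psi(q)+e_{t+1}+\gamma(m)/3.$$
Using $\gamma(N)\ge\gamma(m)/2$ and $y\ge2$, we obtain
$$\widehat Q_t(z)\le\big(1-\tfrac5{12}\gamma(m)\big)y+3\varepsilon\le y-\tfrac56\gamma(m)+3\varepsilon,$$
which is (8).

The two concentration events are defined without reference to the induction hypothesis. Summing their failure probabilities over $z$ and $t$ completes the proof. ∎

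**Proposition 2.** *If (4) holds and $n\ge L\Gamma/\Delta^2$, then on $\mathcal E$, outside an event of probability at most $e^{-\ell}$,*
$$\widehat V_1(s_1)\ge V_1^*(s_1)+2-14\Delta.$$

*Proof.* Let $K=n\Delta/\Gamma\ge L/\Delta$. Define deterministic functions by $U_{T+1}=2$ and
$$U_t(s)=\big(E_z[R+U_{t+1}(S')]-10K/m_z-3\varepsilon\big)_+,\qquad z=(s,\pi_t^*(s)),$$
with $U_t(s)=0$ if $m_z=0$. Assumption 3 gives $U_1(s_1)\ge V_1^*(s_1)+2-13\Delta$.

Call $z=(s,\pi_t^*(s))$ *active* if $U_t(s)>0$ and $N_z>0$. If $U_t(s)>0$, then $m_z>L$, so $N_z\ge m_z/2$ on $\mathcal E$. Thus, on $\mathcal E$, an inactive pair has $U_t(s)-\widehat V_t(s)\le0$. For an active pair, (4) gives $\rho(N_z)\overline Y_z\le3K/N_z+3\varepsilon$, and hence
$$U_t(s)-\widehat V_t(s)\le-\frac{2K}{N_z}+\frac1{N_z}\sum_{i:Z_{i,t}=z}\Big[\zeta_{i,t}+(U_{t+1}-\widehat V_{t+1})(S_{i,t+1})\Big],\tag{12}$$
where $\zeta_{i,t}=E_z[R+U_{t+1}(S')]-R_{i,t}-U_{t+1}(S_{i,t+1})$.

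Run $\pi^*$ from $s_1$ under the empirical transition frequencies, stopping at the first inactive pair. Let $\omega_t(z)\in[0,1]$ be the probability of reaching the active pair $z$ at stage $t$. Iterating (12) yields $U_1(s_1)-\widehat V_1(s_1)\le M-2KB$, where
$$M=\sum_{t,z}\frac{\omega_t(z)}{N_z}\sum_{i:Z_{i,t}=z}\zeta_{i,t},\qquad B=\sum_{t,z}\frac{\omega_t(z)}{N_z},$$
and the sums run over active pairs.

The stage-$t$ coefficients are determined by the data up to and including the stage-$t$ actions. Given those data, the $\zeta_{i,t}$ are independent and centered, and each lies in an interval of length 3. Applying Hoeffding's lemma stage by stage, with $\omega_t^2\le\omega_t$, gives $E\exp(KM-\frac98K^2B)\le1$. Therefore $M-2KB\le\ell/K\le\Delta$ with probability at least $1-e^{-\ell}$. ∎

#### B.1.3. Proof of Theorem 1(a)

The first claim follows by combining Propositions 1 and 2.

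For Algorithm 1, apply Proposition 1 to each of the at most $n$ grid points, with $\Delta_\lambda$ in place of $\Delta$. Its conclusion is trivial when $\Delta_\lambda=1$. Apply Proposition 2 to a grid point $\lambda$ satisfying (3) and (4), for which $\Delta_\lambda\le\Delta$. Then
$$V_{\hat\pi_{\hat\lambda},1}(s_1)+2\ \ge\ \widehat V_{\hat\lambda,1}(s_1)-4\Delta_{\hat\lambda}\ \ge\ \widehat V_{\lambda,1}(s_1)-4\Delta\ \ge\ V_1^*(s_1)+2-18\Delta.$$
The total failure probability is at most $7n^2Te^{-\ell/2}\le\delta$. ∎

### B.2. Proofs for the necessary condition

**Lemma 4.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $T\ge3$, $\Gamma\ge C_0T$ and $n\ge\Gamma/\Delta^2$. Fix*
$$1\le N_1\le T/\Delta^2,\qquad0<\Delta'\le\Delta,\qquad\Delta'/T\le y\le1.$$
*There are a model in $\mathcal M(T,\Gamma)$ with at most five pairs per stage, and an event of probability at least $c_0$, on which $\operatorname{Reg}(\hat\pi)\ge c_0\Delta'$ for every nonincreasing residual satisfying either*

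*(i) $\rho(N)\le c_0F_\Delta(N_1)$ for all $N\ge N_1$, or*

*(ii) $\rho(N)\ge y$ for all $N\le N_2:=n\Delta'/(\Gamma y)$.*

*This holds for every starting value $o\in[0,2]$. If $T=3$, the stages may use different nonincreasing residuals, and (i) or (ii) is required only at the last stage.*

*Proof.* Let $\kappa=10^{-4}$, let $B$ be a sufficiently large absolute constant, and take $C_0=16B$. Define
$$H=\min\{T-2,\lceil\Delta^2N_1\rceil\},\quad p=\kappa/H,\quad m=BN_1,\quad\omega=\sqrt{p/m},$$
$$H'=\min\{T-2,\lceil\Delta'/y\rceil\},\qquad\eta=\frac{\Delta'}{800yH'}.$$
We have $\frac13\max\{1,\Delta^2N_1\}\le H\le2\max\{1,\Delta^2N_1\}$ and $H\le N_1$. Consequently,
$$pm\ge\kappa B,\qquad\omega\le p,\qquad F_\Delta(N_1)\le\omega\sqrt{2B/\kappa},\qquad H\omega\ge\Delta\sqrt{\kappa/(3B)}.\tag{13}$$
Also $m/n\le1/16$, $H'y\le1$ and $\eta\le1/4$.

**Step 1: The model.** The initial state leads to states *Live*, *Wait* and *Spent* with probabilities $1/4$, $\eta$ and $3/4-\eta$. Unless specified below, a state has one action, pays nothing and keeps its label. All states lead to the terminal state after stage $T$.

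At each of the last $H$ stages, Live has two actions.

- *Gamble* pays $1/2$ and moves to Spent with probability $p$. Otherwise it pays nothing and stays Live.
- *Safe* pays $r_t=p(1/2-W_{t+1})+\omega/16$ and stays Live, where $W_{T+1}=0$ and $W_t=r_t+W_{t+1}$.

By induction, $0\le r_t\le p$ and $W_t\le\kappa$. Moreover, $W_t$ is the optimal value of Live, and Safe beats Gamble by exactly $\omega/16$. Under any policy, Live has probability at least $(1-\kappa)/4\ge3/16$. We choose the behavior policy so that Gamble has expected count $m$ at each of these stages. Safe then has expected count at least $n/8$.

At stage $T-H'\ge2$, Wait has two actions, which lead into separate deterministic paths.

- *Now*, listed first, pays $1-H'y/2$ immediately and nothing afterward.
- *Later* pays nothing until stage $T$, when its path pays 1.

We give Later the expected count $N_2/200$. Its conditional behavior probability is then $4H'/\Gamma$.

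Assumption 2 holds by construction. In Assumption 3, the Later path contributes $(H'+1)\Gamma/(4H')\le\Gamma/2$, and all other pairs contribute at most $4T\le\Gamma/2$. The model is therefore in $\mathcal M(T,\Gamma)$.

We will use the identity $\operatorname{Reg}(\pi)=\sum_tE_\pi[V_t^*(S_t)-Q_t^*(S_t,A_t)]$ (Murphy 2005), whose terms are nonnegative.

**Step 2: An event that does not depend on the filter.** Let $E_1$ be the event that the $3H$ counts of Gamble, Safe and Spent in the last $H$ stages all lie between $1/2$ and $3/2$ times their means. Each mean is at least $m$, so Chebyshev's inequality gives $P(E_1^c)\le12H/m\le12/B$.

Let $\hat p_t$ be the observed success frequency of Gamble, and put $O=\sum_t(|\hat p_t-p|+\omega)$, summing over these $H$ stages. Call stage $t$ *lucky* if
$$E_1\text{ holds},\qquad\hat p_t-p\ge\omega,\qquad\hat p_tO\le\omega/8.$$

Condition on a stage-$t$ Gamble count $N\in[m/2,3m/2]$. Then $N\hat p_t$ is binomial with variance at least $3\kappa B/8$, and $\omega$ is at most $\sqrt2$ standard deviations of $\hat p_t$. By the Berry–Esseen theorem, the normal approximation to this binomial distribution function has error at most $(3\kappa B/8)^{-1/2}$. The standard normal tail at $\sqrt2$ exceeds $0.078$. For large $B$, the conditional probability of $\hat p_t-p\ge\omega$ is thus at least $1/16$.

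The same conditioning gives $E[(\hat p_t-p)^21_{E_1}]\le2\omega^2$. Hence $\|\hat p_t1_{E_1}\|_{L^2}\le3p$ and $\|O1_{E_1}\|_{L^2}\le3H\omega$. The Cauchy–Schwarz and Markov inequalities give $P(E_1,\ \hat p_tO>\omega/8)\le72\kappa$. Each stage is therefore lucky with probability at least
$$1/16-24/B-72\kappa\ge1/20.$$
It follows that, with probability at least $1/40$, at least $H/40$ stages are lucky.

Let $E_2$ be the event that $N_{\rm Later}\le\min\{N_2,N_{\rm Now}\}$. Apply Markov's inequality once unconditionally and once given the count of Wait. This yields $P(E_2^c)\le1/200+8H'/\Gamma\le1/100$.

Our event is that $E_2$ holds and at least $H/40$ stages are lucky. Its probability is at least $3/200$.

**Step 3: Residuals satisfying (i).** Choose $c_0\le\frac1{100}\sqrt{\kappa/(2B)}$. On $E_1$, all $3H$ counts are at least $N_1$. By (13), shrinkage lowers each of the corresponding estimates by at most $3\omega/100$.

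Put $D_t=\widehat V_t(\text{Live})-\widehat V_t(\text{Spent})-W_t$, with $D_{T+1}=0$. Before shrinkage, the estimate of Gamble minus that of Safe is
$$G_t=(\hat p_t-p)(1/2-W_{t+1})-\hat p_tD_{t+1}-\omega/16.$$
Therefore
$$D_t\le D_{t+1}+(G_t)_++3\omega/100\le(D_{t+1})_++|\hat p_t-p|+\omega,$$
and so $D_t\le O$ at all these stages. At a lucky stage,
$$G_t\ge\omega/4-\omega/8-\omega/16>3\omega/100,$$
so $\hat\pi$ chooses Gamble. The regret is at least $\frac3{16}\cdot\frac H{40}\cdot\frac\omega{16}$. By (13), this is at least $c_0\Delta$ for small enough $c_0$.

**Step 4: Residuals satisfying (ii).** Put $\phi=1-\rho(N_{\rm Later})$ and $\psi=1-\rho(N_{\rm Now})$. On $E_2$ we have $\phi\le\psi$ and $\phi^{H'}\le(1-y)^{H'}\le1-H'y/2$. Counts are constant along each of the two paths, so
$$\widehat Q(\text{Later})=\phi^{H'+1}(1+o)\le\psi(1-H'y/2)+\psi^{H'+1}o=\widehat Q(\text{Now}).$$
Thus $\hat\pi$ chooses Now, and its regret is at least $\eta H'y/2=\Delta'/1600$.

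Finally, if $T=3$, then $H=H'=1$. Step 3 involves only the last stage. Step 4 uses (ii) at the last stage and only monotonicity at the preceding one. This proves the last assertion. ∎

**Proof of Theorem 1(b).** Apply Lemma 4 with $\Delta'=\Delta$. If (5) fails at $N$, then $F_\Delta(N)>\Delta/T$, so $N<T/\Delta^2$. By monotonicity, (i) holds with $N_1=N$. If (4) fails at $N$, put $y=\rho(N)$. Then $y>\Delta/T$ and $N>n\Delta/(\Gamma y)$, so (ii) holds. In each case the unused parameter is arbitrary. ∎

### B.3. Proof of Theorem 2

Write $k=n\lambda$ and $k_\nu=\Delta^{1/\nu-2}\,T^{(1-1/\nu)_+}\ge1$. Then
$$n_\nu(\Delta)=\frac\Gamma\Delta\,k_\nu\,(T/\Delta)^{(1/\nu-1)_+},\qquad1-\rho_\lambda(N)\le\frac{bN}k.\tag{14}$$

**(a)** Let $C_1$ be a large constant depending on the filter. For large $C$, the grid contains a point with $C_1Lk_\nu\le k\le2C_1Lk_\nu$. We verify (3) and (4) at this point.

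Condition (3) is trivial for $N\ge LT/\Delta^2$, and it follows from (14) for $N\le k/(6b)$. If $\nu=\infty$ and $C_1\ge6b$, these two ranges cover all $N$.

If $\nu<\infty$, the function $N^\nu\gamma(N)$ is nondecreasing up to $L/\Delta^2$ and monotone afterward. Its maximum on $[0,LT/\Delta^2]$ is therefore attained at $L/\Delta^2$ or at $LT/\Delta^2$, and equals $(Lk_\nu)^\nu$. In the remaining range of $N$, for large $C_1$,
$$\rho_\lambda(N)\ge c_g(1+6b)^{-\nu}(k/N)^\nu\ge(Lk_\nu/N)^\nu\ge\gamma(N).$$

For (4), first let $\nu\ge1$. Then $\rho_\lambda(N)\le C_gk/N$. If $\nu<1$, then either $\rho_\lambda(N)\le\Delta/T$ or
$$\rho_\lambda(N)=\rho_\lambda(N)^{1/\nu}\rho_\lambda(N)^{1-1/\nu}\le C_g^{1/\nu}\,\frac kN\,(T/\Delta)^{1/\nu-1}.$$
In both cases, (14) and $n\ge CLn_\nu(\Delta)$ give (4). Since $n_\nu(\Delta)\ge\Gamma/\Delta^2$, Theorem 1(a) applies.

**(b)** If $n<\Gamma/\Delta^2$, replace $\Delta$ by $\sqrt{\Gamma/n}\le1/2$. This preserves the hypotheses and strengthens the conclusion. We may therefore assume that $n\ge\Gamma/\Delta^2$.

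For small constants $c_1$ and $c_2$, chosen in that order, put $k_0=c_1k_\nu/J$ and $\Delta'=c_2\Delta$. Apply Lemma 4 with
$$(N_1,y)=\begin{cases}(T/\Delta^2,\ 1/2),&\nu\ge1,\\ (1/\Delta^2,\ \Delta'/T),&\nu<1.\end{cases}$$
It suffices to show that every $\lambda$ satisfies (i) or (ii).

*Suppose that $k\le k_0$, and let $N\ge N_1$.* For finite $\nu$ we have $F_\Delta(N_1)=(k_\nu/N_1)^\nu$, so $\rho_\lambda(N)\le C_gc_1^\nu F_\Delta(N_1)$. For $\nu=\infty$ we have $\rho_\lambda(N)\le C_g(\Delta/T)^{1/c_1}$, while $F_\Delta(N_1)=\Delta/T\le1/6$. In both cases (i) holds for small $c_1$.

*Suppose that $k>k_0$, and let $N\le N_2$.* If $\nu\ge1$, then $N_2\le2c_2k_\nu/J$. By (14), $1-\rho_\lambda(N)\le2bc_2/c_1\le1/2$ for small $c_2$. If $\nu<1$, then $N_2=nT/\Gamma\le k_\nu(T/\Delta)^{1/\nu}$, so for small $c_2$,
$$\rho_\lambda(N)\ge c_g(1+N_2/k_0)^{-\nu}\ge c_g(c_1/2)^\nu\,\Delta/T\ge y.$$
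In both cases (ii) holds.

**(c)** Apply the proof of (b) with horizon 3 and coverage $\Gamma/2$, which the stated bound on $n$ permits. By the last assertion of Lemma 4, only the final parameter determines whether (i) or (ii) applies, and the other parameters are arbitrary. Now prepend $T-3$ stages with one state, one action and no reward. This leaves the later decisions and the regret unchanged, and adds $T-3\le\Gamma/2$ to the coverage. ∎
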